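\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{alg}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Pm}{\mathbb P}
\newcommand{\Em}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bx}{\mathbf x}
\newcommand{\di}{\,\mathrm d}

\title{Stratified Semiparametric Cross Entropy:\\
efficient importance sampling for every sum of independent jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\ell$ be the probability that a sum of $d$ independent random variables exceeds a threshold, and let $L=1+\ln(1/\ell)$. We prove that there is always an importance sampling density which is a mixture of $O(L^6)$ product densities and has relative second moment $O(L^7)$. The constants are absolute: they do not depend on $d$, on the threshold, or on the distributions, which are arbitrary. We also give a stratified version of the semiparametric Cross Entropy method, and bound its error in the same generality when it is fitted to a finite sample from the zero-variance density. Mixing cannot be avoided, since for some Weibull sums no single product density is logarithmically efficient. Examples show that neither power of $L$ can be replaced by a subpolynomial function.
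\end{abstract}

\section{Introduction}

This article is about importance sampling for the tail probability
\[
\ell=\Pm(S(\bX)>\gamma),\qquad S(\bX)=X_1+\cdots+X_d,
\]
where the jumps $X_1,\ldots,X_d$ are independent. The simplest samplers are state-independent. They draw the jumps independently from modified laws, possibly after choosing at random among a few such modifications. We ask for which jump distributions, and for which $d$ and $\gamma$, a sampler of this kind can be efficient.

The known answers depend on the tail class and on the asymptotic regime. Exponential twists and their mixtures work for light tails as $d\to\infty$ \cite{SB}. Hazard rate twisting \cite{JS} and self-structuring samplers \cite{DM} cover wide classes of tails when $d$ is fixed. Regularly varying jumps with $d\to\infty$ were treated by state-dependent methods in \cite{BL}, and by state-independent ones in \cite{MJB}. For related events, natural state-independent samplers can fail \cite{GW,BJZ}.

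Botev, Ridder and Rojas-Nandayapa \cite{BRR} sought one procedure for all tails. Their semiparametric Cross Entropy (CE) method samples from the product of the marginals of the zero-variance density, and estimates these marginals from a pilot sample. Their analysis concerns a fixed number of i.i.d.\ jumps from the Weibull, Pareto or exponential class. It treats the marginals as known, and leaves the effect of the pilot step open.

We show that a modification of their procedure works for every sum. Put
\[
L=1+\ln(1/\ell).
\]
Our main result, Theorem~\ref{thm:main}, gives a mixture of at most $CL^6$ product densities whose single-run estimator $Z$ satisfies
\[
\Em Z^2\le C L^7\ell^2 .
\]
Here and below, $C$ denotes an absolute constant, which may change from line to line. The jumps need not be identically distributed, continuous, positive or integrable, and $d$ does not appear in either bound. Hence the estimator is logarithmically efficient along \emph{every} sequence of problems with $\ell\to0$. To our knowledge, no earlier efficiency theorem for state-independent sampling is free of both tail and dimension assumptions. Theorem~\ref{thm:pilot} bounds the error when the mixture is learned from a finite pilot sample. Theorem~\ref{thm:uniform} bounds the likelihood ratio itself outside a negligible set, and so controls all moments.

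The construction splits the jumps at random into two halves. In each half we use the marginals of the zero-variance density, conditioned on a partial sum from the \emph{other} half. An exact identity then reduces the problem to one with only two jumps. A stability inequality shows that $O(L^2)$ values of each partial sum suffice, however large $d$ is.

Two of the tools have a history. Conditioning on a random number of coordinates and telescoping is the device behind correlation rounding \cite{RT}. Austin \cite{Austin} conditions on a subset of coordinates to write a measure as a mixture of near-products; see also Eldan \cite{Eldan}. Those decompositions are in transportation distance and do not bound the variance of a likelihood ratio. Rounding a partial sum according to its conditional probability of success comes from approximate counting \cite{GKM,LS}. There the number of states grows with $d$, and the outcome is a deterministic polynomial-time approximation of $\ell$ for integer jumps. We claim no improvement on that running time.

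Section~\ref{sec:CE} recalls the semiparametric CE method and introduces the stratified version. Section~\ref{sec:examples} gives examples which limit what product densities can achieve. Section~\ref{sec:analysis} contains the efficiency theorems, and Section~\ref{sec:conclusion} concludes. Three technical proofs are deferred to the Appendix.

\section{Cross Entropy method}\label{sec:CE}

\subsection{Semiparametric Cross Entropy method}

Let $F_i$ be the law of $X_i$ and let $\overline F_i(c)=\Pm(X_i>c)$. Since the $F_i$ are arbitrary, \emph{all densities are taken with respect to the original law} of the coordinates concerned. Thus a density is a function $g\ge0$ with $\Em g(\bX)=1$, and $g\equiv1$ is crude Monte Carlo. We write $\Pm_g$ and $\Em_g$ for the law that $g$ defines. A \emph{product density} has the form $\prod_i g_i(x_i)$, with $g_i\ge0$ and $\int g_i\di F_i=1$.

Let $A=\{\bx:S(\bx)>\gamma\}$. The zero-variance density is $\pi=\II_A/\ell$. For $\bY\sim g$, the estimator $Z=\II_A(\bY)/g(\bY)$ has relative second moment
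\[
M(g)=\frac1{\ell^2}\,\Em\frac{\II_A(\bX)}{g(\bX)}=\Em_\pi\frac1{\ell\,g(\bX)}.
\]
Logarithmic efficiency means that $M(g)=o(\ell^{-\varepsilon})$ for every $\varepsilon>0$ as $\ell\to0$.

Among product densities, the CE distance $\Em_\pi\ln(\pi/g)$ is minimized by the product of the marginals of $\pi$ \cite[Lemma 1]{BRR}. The method of \cite{BRR} estimates the $i$-th marginal by averaging the full conditional density
\begin{equation}\label{e:full}
\pi(y\mid\bx_{-i})=\frac{\II\{y>c\}}{\overline F_i(c)},\qquad c=\gamma-\sum_{j\ne i}x_j,
\end{equation}
over a pilot sample from $\pi$.

\subsection{Stratified importance sampling}

For $W\subset\{1,\ldots,d\}$ write $S_W(\bx)=\sum_{i\in W}x_i$ and $S_W=S_W(\bX)$. The function
\[
R_W(s)=\Pm(s+S_{W^c}>\gamma),\qquad s\in(-\infty,\infty],
\]
is nondecreasing and left-continuous. Under $\pi$, given the coordinates in $W$ and their sum $s$, the remaining coordinates have joint density and marginals
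\begin{equation}\label{e:cond}
\pi^{W,s}(\bx_{W^c})=\frac{\II\{s+S_{W^c}(\bx)>\gamma\}}{R_W(s)},\qquad
\pi_i^{W,s}(y)=\frac{R_{W\cup\{i\}}(s+y)}{R_W(s)},\quad i\notin W .
\end{equation}
Both are set to zero if $R_W(s)=0$. The $\pi_i^{W,s}$ are the semiparametric CE marginals for the smaller problem $\Pm(S_{W^c}>\gamma-s)$.

From now on, except in Section~\ref{sec:examples}, we take $d$ to be even; a zero jump can always be appended. A \emph{split} $\omega=(J_1,J_2,W_1,W_2)$ is drawn as follows.
\begin{itemize}
\item $J_1$ is a uniformly random set of $d/2$ indices, and $J_2$ is its complement.
\item Independently, $k$ is uniform on $\{0,\ldots,d/2-1\}$.
\item $W_1$ is a uniformly random $k$-subset of $J_2$, and $W_2$ is a uniformly random $k$-subset of $J_1$.
\end{itemize}
In particular, $W_a\cap J_a=\emptyset$ for $a=1,2$.

\begin{alg}[Stratified semiparametric CE]\label{alg}
The inputs are integers $T,K,h,m$ and a pilot sample $\bX_1,\ldots,\bX_n$ from $\pi$, where $n=Kh$.
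\begin{enumerate}
\item Draw independent splits $\omega_1,\ldots,\omega_T$.
\item For each $t\le T$ and $a\in\{1,2\}$, let $(J,W)$ be the pair $(J_a,W_a)$ of $\omega_t$. Sort the pilot sample by $S_W(\bX_j)$, breaking ties by index. Cut it into $K$ strata $B$ of $h$ consecutive points, and set
\[
\widehat\pi_i^B(y)=\frac1h\sum_{j\in B}\pi(y\mid\bX_{j,-i}),\qquad
\widehat g_{t,a}(\bx)=\frac1K\sum_B\prod_{i\in J}\widehat\pi_i^B(x_i).
\]
\item Set $\widehat g=\frac12+\frac1{2T}\sum_{t=1}^T\widehat g_{t,1}\,\widehat g_{t,2}$.
\item Draw $\bY_1,\ldots,\bY_m$ independently from $\widehat g$, and return
$\widehat\ell=\frac1m\sum_{j=1}^m\II_A(\bY_j)/\widehat g(\bY_j)$.
\end{enumerate}
\end{alg}

\begin{remark}[Implementation]
The density $\widehat g$ is a mixture of $TK^2+1$ product densities. To use it, one only has to evaluate $\overline F_i$ and to sample $X_i$ given $X_i>c$. The term $\frac12$ is a defensive component \cite{Hest}, which makes $\widehat\ell$ unbiased. Apart from this term, the case $K=1$ is the method of \cite{BRR}.
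\end{remark}

\section{Examples and Limits of Product-Form Sampling}\label{sec:examples}

The three examples below show that mixtures are needed, and that both the number of components and the second moment must be allowed to grow with $L$. Each uses the Cauchy--Schwarz bound
\begin{equation}\label{e:lower}
M(g)\ge\frac{\Pm_\pi(B)^2}{\Pm_g(B)},\qquad B\subset A .
\end{equation}

\begin{example}[Weibull case]
Let the jumps be i.i.d.\ with $\overline F(x)=e^{-x^\alpha}$ for $x\ge0$, where $0<\alpha<1$, and let $\mu$ be their mean. At distance of order $d^{1/(2-\alpha)}$ from the mean, a collective deviation competes with one large jump. No product density can follow both.

\begin{proposition}\label{prop:weibull}
There is a nonempty open interval of values $\tau>0$ with the following property. If $\gamma=d\mu+\tau d^{1/(2-\alpha)}$, then $\ell\to0$ as $d\to\infty$, and there is a $c>0$ such that $M(g)\ge\ell^{-c}$ for all large $d$ and every product density $g$.
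\end{proposition}

The proof is in the Appendix. The proposition applies in particular to the exact product of marginals.
\end{example}

\begin{example}[Many components are needed]\label{ex:many}
Let $d=2k+1$. The first $2k$ jumps are uniform on $\{0,1\}$, with sum $H$. Let $\Pm(X_d=-j)=c/\binom{2k}{j}$ for $j=k,\ldots,2k$, where $c\in[1/(k+1),1]$ is the normalizing constant. Take $\gamma=-1/2$.

The event $A$ is a union of at most $(k+1)^2$ events $\{H=j',X_d=-j\}$ with $j'\ge j$. Each has probability at most $c4^{-k}$, with equality for $B_j=\{H=j,X_d=-j\}$. Hence $L\sim k\ln4$ and $\Pm_\pi(B_j)\ge(k+1)^{-2}$.

Let $g$ be a mixture of $N\le k/2$ product densities. For each component, at most $k/N$ integers lie at distance less than $k/(4N)$ from the mean of $H$. So some $j\in\{k,\ldots,2k\}$ is at distance at least $k/(4N)$ from all $N$ means. Hoeffding's inequality and \eqref{e:lower} give
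\[
M(g)\ge(k+1)^{-4}\exp\big(k/(16N^2)\big).
\]
Thus no bounded number of components is logarithmically efficient. A second moment polynomial in $L$ requires $N$ of order at least $\sqrt{L/\ln L}$.
\end{example}

\begin{example}[Bounded relative error is impossible]\label{ex:bre}
Let $d=4k$, let all jumps be uniform on $\{0,1\}$, and take $\gamma=3k-1/2$. The set $B=\{S=3k\}$ has $\Pm_\pi(B)\ge2/3$, because $\binom d{j+1}\le\frac13\binom dj$ for $j\ge3k$. For large $d$, Stirling's formula gives $|B|\ge e^{0.56d}$ and $e^{0.13d}\le1/\ell\le e^{0.14d}$.

Let $g$ be a mixture of at most $1/\ell$ product densities. Fix a component, and let $v$ be the variance of $S$ under it. The characteristic function of $S$ has modulus at most $e^{-v(1-\cos t)}$. So if $v>d/400$, the component gives $B$ probability at most $C/\sqrt d$. If $v\le d/400$, the Hamming distance to the most likely point of the component has mean at most $2v$ and variance $v$. The component then puts mass at most $100/d$ outside a Hamming ball of radius $d/100$. Such a ball has at most $e^{0.06d}$ points.

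Remove all these balls from $B$. For large $d$, the remaining set has $\Pm_\pi$-probability at least $1/2$ and $\Pm_g$-probability at most $C/\sqrt d$. By \eqref{e:lower}, $M(g)\ge\sqrt L/C$.
\end{example}

\section{Robustness Properties of the Stratified Estimator}\label{sec:analysis}

\begin{assumption}
The jumps $X_1,\ldots,X_d$ are independent real random variables, and $\ell>0$.
\end{assumption}

Nothing else is assumed about the jumps in the following three theorems. The first uses exact conditional marginals.

\begin{theorem}\label{thm:main}
There is a mixture $g\ge\frac12$ of at most $CL^6$ product densities such that
\[
M(g)\le CL^7 .
\]
Every factor of every component is either constant or of the form $\pi_i^{W,s}$.
\end{theorem}

By Jensen's inequality, the CE distance from $\pi$ to this mixture is at most $7\ln L+C$. The second theorem includes the error of estimating the marginals. As in \cite{CD}, we measure accuracy by the mean absolute relative error.

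\begin{theorem}\label{thm:pilot}
Let $\lambda\ge L$ be an integer. Run Algorithm~\ref{alg} with an i.i.d.\ pilot sample from $\pi$ and with
\[
T=\lambda^2,\qquad K=\lambda^5,\qquad h=d^2\lambda^7,\qquad m=\lambda^{15}.
\]
Then, averaging over the pilot sample, the splits and the final sample,
\[
\Em\,\big|\widehat\ell/\ell-1\big|\le C/\lambda .
\]
\end{theorem}

So relative error $\varepsilon$ is reached with a pilot sample of size polynomial in $d$, $L$ and $1/\varepsilon$, and a final sample whose size does not involve $d$. The third theorem is a pointwise form of the first, with more components.

\begin{theorem}\label{thm:uniform}
For every $\lambda\ge L$ there is a family $\mathcal Q$ of at most $C\lambda^{10}$ product densities such that
\[
\Pm\Big(\pi(\bX)>e^6L^2\max_{q\in\mathcal Q}q(\bX)\Big)\le Ce^{-\lambda}.
\]
\end{theorem}

Given $p\ge2$, take $\lambda=pL$ and $g=\frac12+\frac1{2|\mathcal Q|}\sum_{q\in\mathcal Q}q$. Then
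\[
\Em_gZ^p=\Em\,\II_A\,g^{1-p}\le\big(2e^6L^2|\mathcal Q|\big)^{p-1}\ell^p+2^{p-1}C\ell^p\le C_p\,L^{12(p-1)}\ell^p ,
\]
where $C_p$ depends only on $p$.

We prove Theorems~\ref{thm:main} and \ref{thm:pilot} in the next three subsections. Theorem~\ref{thm:uniform} needs a variant of the construction and is proved in the Appendix. One elementary fact is used several times. If $U$ is a real random variable and $V(y)=\Pm(U\ge y)$, then $\Pm(V(U)\le u)\le u$. Therefore
\begin{equation}\label{e:unif}
\Em\,\phi(V(U))\le\int_0^1\phi(u)\di u\qquad\text{for every nonincreasing }\phi\ge0 .
\end{equation}

\subsection{Reduction to two blocks}

Write $\mathsf E$ for the average over a split. Let $p_W(\bx)=R_W(S_W(\bx))$ be the conditional probability of $A$ given the coordinates in $W$. After removing a null set from $A$, all the $p_W$ are positive on $A$. Define
\begin{equation}\label{e:q}
q_\omega(\bx)=\prod_{a=1}^2\ \prod_{i\in J_a}\pi_i^{W_a,\,S_{W_a}(\bx)}(x_i).
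\end{equation}
This function need not be a density. However, it becomes a product density when the two partial sums are frozen. For $\bx\in A$ put
\[
\xi(\bx)=\exp\,\mathsf E\ln\frac{\ell}{p_{J_1}(\bx)\,p_{J_2}(\bx)},\qquad \xi^*(\bx)=\min\{\xi(\bx),1/\ell\}.
\]
The ratio inside the logarithm is $\pi$ divided by the product of its two block marginals.

\begin{lemma}\label{lem:identity}
For $\bx\in A$ we have $\displaystyle\mathsf E\ln q_\omega(\bx)=\ln\frac1{\ell\,\xi(\bx)}$.
\end{lemma}

\begin{proof}
Let $c_k$ be the average of $\ln p_W(\bx)$ over all sets $W$ of size $k$, so that $c_0=\ln\ell$. By \eqref{e:cond}, the $i$-th factor in \eqref{e:q} equals $p_{W_a\cup\{i\}}(\bx)/p_{W_a}(\bx)$. Condition on $k$, and choose $i$ uniformly from $J_a$. Then $W_a$ is a uniform $k$-set and $W_a\cup\{i\}$ is a uniform $(k+1)$-set. So the conditional mean of $\ln q_\omega(\bx)$ is $d(c_{k+1}-c_k)$. Averaging over $k$ gives
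\[
\mathsf E\ln q_\omega(\bx)=2(c_{d/2}-c_0)=\mathsf E\ln\frac{p_{J_1}(\bx)\,p_{J_2}(\bx)}{\ell^2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:two}
$\Em_\pi\,\xi^*\le e^2L$.
\end{lemma}

\begin{proof}
Let $\theta=1-1/L$, so that $\ell^{\theta-1}\le e$. Fix $J_1,J_2$ and let $V(s)=\Pm(S_{J_1}\ge s)$. If $\bx\in A$, then $S_{J_1}(\bx)>\gamma-S_{J_2}(\bx)$, and hence $p_{J_2}(\bx)\ge V(S_{J_1}(\bx))$. Also $p_{J_1}^{-\theta}\le p_{J_1}^{-1}$. Conditioning on $\bX_{J_1}$ and using \eqref{e:unif}, we obtain
\[
\Em_\pi\Big(\frac{\ell}{p_{J_1}p_{J_2}}\Big)^{\theta}
\le\ell^{\theta-1}\,\Em\Big[\frac{\II_A}{p_{J_1}}\,V(S_{J_1})^{-\theta}\Big]
\le e\,\Em\,V(S_{J_1})^{-\theta}\le\frac e{1-\theta}=eL .
\]
Jensen's inequality for $\mathsf E$ now gives $\Em_\pi\xi^\theta\le eL$. Finally, $\xi^*\le\xi^\theta(1/\ell)^{1-\theta}\le e\,\xi^\theta$.
\end{proof}

Next we replace the average over all splits by a maximum over a few of them.

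\begin{lemma}\label{lem:few}
Let $\lambda\ge L$. Let $\bX\sim\pi$ and the splits $\omega_1,\ldots,\omega_T$ be independent, and put
$G=\max\{1,q_{\omega_1}(\bX),\ldots,q_{\omega_T}(\bX)\}$. Then
\[
\frac1{\ell\,G}\le e^4\,\xi^*(\bX)
\]
except with probability at most $e^{-\lambda}+e^{-T/(4\lambda)}$.
\end{lemma}

\begin{proof}
Conditioning on $\bX_{W_a}$ shows that each of the two inner products in \eqref{e:q} has $\Pm$-mean at most one. By Cauchy--Schwarz, $\Em\sqrt{q_\omega}\le1$. Hence the inequality
\begin{equation}\label{e:sqrt}
\mathsf E\sqrt{q_\omega(\bx)}\le e^{2\lambda}
\end{equation}
fails on a set of $\Pm$-probability at most $e^{-2\lambda}$. The $\Pm_\pi$-probability of this set is at most $e^{-\lambda}$.

Fix $\bx\in A$ satisfying \eqref{e:sqrt}. If $\xi(\bx)\ge1/\ell$, the claim follows from $G\ge1$. Otherwise $u=\frac12\ln q_\omega(\bx)$ has mean $\bar u>0$, by Lemma~\ref{lem:identity}. For every split,
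\[
u\le\bar u-2+(2\lambda+2)\,\II\{u>\bar u-2\}+e^{u-2\lambda}.
\]
Apply $\mathsf E$ and use \eqref{e:sqrt}. It follows that $u>\bar u-2$ with probability at least $1/(2\lambda+2)\ge1/(4\lambda)$. For such a split, $q_\omega(\bx)>e^{-4}/(\ell\,\xi(\bx))$. The probability that none of the $T$ splits has this property is at most $e^{-T/(4\lambda)}$.
\end{proof}

\subsection{Rounding the partial sums}

We now freeze the partial sums in \eqref{e:q} at finitely many values. If rounding loses a factor $1-\eta$ in each marginal, the obvious bound for the product is $(1-\eta)^d$. This would require $\eta$ of order $1/d$. The next lemma removes the dimension, using the fact that all the marginals come from one joint density. Its proof is in the Appendix.

\begin{lemma}\label{lem:stable}
Let $r$ and $\bar r$ be densities for the same set of coordinates, with marginals $r_i$ and $\bar r_i$. Suppose that $(1-\eta)r\le\bar r\le b$ for constants $b$ and $0<\eta\le\frac12$. Then, for every subset $J$ of these coordinates, and with $0/0=0$,
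\[
\Em\prod_{i\in J}\Big(\frac{r_i(X_i)}{\bar r_i(X_i)}\Big)^{1/(4\eta)}\le\frac b\eta .
\]
\end{lemma}

Fix $\lambda\ge L$ and set $\eta=1/(32\lambda)$. The \emph{cells} of $W$ are the nonempty sets among
\[
\big\{s\in\mathbb R:\ R_W(s)\ge e^{-3\lambda},\ \lfloor\eta^{-1}\ln(1/R_W(s))\rfloor=j\big\},\qquad j=0,1,\ldots
\]
They are intervals, and there are at most $97\lambda^2$ of them. Moreover,
\begin{equation}\label{e:nocell}
\Pm_\pi(S_W\text{ lies in no cell})=\ell^{-1}\,\Em\big[p_W\,;\,p_W<e^{-3\lambda}\big]\le e^{-2\lambda}.
\end{equation}

\begin{lemma}\label{lem:round}
Let $s$ lie in a cell $I$ of $W$, and let $r=\pi^{W,s}$. Let $\bar r$ be an average of finitely many densities $\pi^{W,s'}$ with $s\le s'\le\sup I$. Then $(1-\eta)r\le\bar r\le e^{3\lambda}$, and for every $J\subset W^c$,
\[
\Pm_r\Big(\prod_{i\in J}r_i(X_i)>e\prod_{i\in J}\bar r_i(X_i)\Big)\le32\lambda e^{-2\lambda}.
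\]
\end{lemma}

\begin{proof}
We have $e^{-3\lambda}\le R_W(s')\le e^\eta R_W(s)$; for $s'=\sup I$ this uses left-continuity. The indicator in \eqref{e:cond} is nondecreasing in $s$, so the bounds on $\bar r$ follow. By Lemma~\ref{lem:stable} and Markov's inequality, the event has $\Pm$-probability at most $32\lambda e^{3\lambda}e^{-8\lambda}$. It remains to use $r\le e^{3\lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\lambda=L$ and draw $T=\lceil4L^2\rceil$ independent splits. For each of them, list the product densities
\[
\prod_{i\in J_1}\pi_i^{W_1,s_1}(x_i)\prod_{i\in J_2}\pi_i^{W_2,s_2}(x_i),
\]
where $s_a$ runs over the upper endpoints of the cells of $W_a$. The whole list $\mathcal Q$ has at most $N=T(97L^2)^2\le CL^6$ members. Let $g=\frac12+\frac1{2|\mathcal Q|}\sum_{q\in\mathcal Q}q$.

Let $\bX\sim\pi$ be independent of the splits. For each of the $2T$ pairs $(J_a,W_a)$, apply \eqref{e:nocell}, and then apply Lemma~\ref{lem:round} conditionally on $\bX_{W_a}$, with $s'=\sup I$. Except with probability $66TLe^{-2L}$, each $q_{\omega_t}(\bX)$ is at most $e^2q(\bX)$ for some $q\in\mathcal Q$. In that case $g(\bX)\ge G/(2e^2N)$. By Lemma~\ref{lem:few},
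\[
\frac1{\ell\,g(\bX)}\le2e^6N\,\xi^*(\bX)
\]
except with probability $2e^{-L}+66TLe^{-2L}\le C\ell$. On the exceptional event we still have $1/(\ell g)\le2/\ell$. By Lemma~\ref{lem:two}, the average of $M(g)$ over the splits is at most $2e^8NL+C\le CL^7$. Some choice of the splits therefore satisfies this bound.
\end{proof}

\subsection{Finite pilot sample}

\begin{proof}[Proof of Theorem~\ref{thm:pilot}]
Let $\bX\sim\pi$ be independent of the pilot sample and the splits. Fix one of the $2T$ pairs $(J,W)$, belonging to $\widehat g_{t,a}$. Write $s_0=S_W(\bX)$, $s_j=S_W(\bX_j)$ and $r=\pi^{W,s_0}$. We first show that
\begin{equation}\label{e:side}
\widehat g_{t,a}(\bX)\ge\frac1{2eK}\prod_{i\in J}r_i(X_i)
\end{equation}
except with probability $C\lambda^{-3}$.

\emph{Step 1: a suitable stratum.} Call $j\in\{0,\ldots,n\}$ exposed if $s_j$ lies in a cell $I$ and fewer than $2h$ of the other values lie in $I\cap[s_j,\infty)$. Each cell contains at most $2h$ exposed indices. By exchangeability, index $0$ is exposed with probability at most $2h\cdot97\lambda^2/(n+1)\le194\lambda^2/K$.

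Suppose that $s_0$ lies in a cell $I$ and that $0$ is not exposed. The pilot values in $I\cap[s_0,\infty)$ are consecutive in the sorted order, and there are at least $2h$ of them. So they contain a whole stratum. Let $B$ be the first such stratum.

Condition on the $W$-coordinates of all $n+1$ vectors. This fixes $B$. The remaining parts of the vectors are independent, with densities $\pi^{W,s_j}$. Lemma~\ref{lem:round} applies to $\bar r=h^{-1}\sum_{j\in B}\pi^{W,s_j}$. It gives $\prod_{i\in J}\bar r_i(X_i)\ge e^{-1}\prod_{i\in J}r_i(X_i)$ except with probability $32\lambda e^{-2\lambda}$.

\emph{Step 2: the estimation error.} We keep the same conditioning. Let $V_i(y)=F_i([y,\infty))$, which is positive for $F_i$-almost every $y$. Fix such a $y$. By \eqref{e:full}, $\pi(y\mid\bX_{j,-i})\le1/V_i(y)$, and the mean of this variable is $\pi_i^{W,s_j}(y)$. Hence $\widehat\pi_i^B(y)$ has mean $\bar r_i(y)$ and variance at most $\bar r_i(y)/(hV_i(y))$.

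Put $\Delta_i=\widehat\pi_i^B(X_i)/\bar r_i(X_i)-1$. The variable $X_i$ is independent of $\widehat\pi_i^B$ and has density $r_i\le2\bar r_i$. So the mean of $|\Delta_i|$ is at most $2h^{-1/2}\int\sqrt{\bar r_i/V_i}\di F_i$. Use Cauchy--Schwarz where $V_i\ge e^{-3\lambda}$, and $\bar r_i\le e^{3\lambda}$ elsewhere. By \eqref{e:unif},
\[
\int\sqrt{\bar r_i/V_i}\di F_i\le\Big(\int_0^1\min\{u^{-1},e^{3\lambda}\}\di u\Big)^{1/2}+e^{3\lambda/2}\int_0^{e^{-3\lambda}}\frac{\di u}{\sqrt u}
=\sqrt{1+3\lambda}+2\le4\sqrt\lambda .
\]
By Markov's inequality, $\sum_{i\in J}|\Delta_i|\le\frac12$ except with probability $8d\sqrt{\lambda/h}$. In that case $\prod_{i\in J}(1+\Delta_i)\ge\frac12$. Together with Step 1 and \eqref{e:nocell}, this proves \eqref{e:side} except with probability
\[
33\lambda e^{-2\lambda}+194\lambda^2/K+8d\sqrt{\lambda/h}\le C\lambda^{-3}.
\]

\emph{Step 3: the final sample.} If \eqref{e:side} holds for all $2T$ pairs, then $\widehat g(\bX)\ge G/(8e^2TK^2)$. Define the random set
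\[
E=\big\{\bx\in A:\ 1/(\ell\,\widehat g(\bx))\le8e^6TK^2\,\xi^*(\bx)\big\}.
\]
By Lemma~\ref{lem:few}, the mean of $\Pm_\pi(A\setminus E)$ is at most $2TC\lambda^{-3}+e^{-\lambda}+e^{-\lambda/4}\le C/\lambda$.

Now condition on $\widehat g$, and divide $\widehat\ell/\ell$ into the contributions from $E$ and from $A\setminus E$. The first has mean $\Pm_\pi(E)$. By Lemma~\ref{lem:two}, its variance is at most $8e^8TK^2L/m\le C\lambda^{-2}$. The second is nonnegative and has mean $\Pm_\pi(A\setminus E)$. So the conditional mean of $|\widehat\ell/\ell-1|$ is at most $C/\lambda+2\Pm_\pi(A\setminus E)$. Averaging over $\widehat g$ completes the proof.
\end{proof}

\begin{remark}[Approximate pilot samples]
Given the pilot sample, $\widehat\ell$ is nonnegative and unbiased, so its mean absolute relative error is at most $2$. If the joint law of the pilot sample is within total variation distance $\delta$ of that of $n$ independent draws from $\pi$, then Theorem~\ref{thm:pilot} holds with the bound $C/\lambda+2\delta$.
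\end{remark}

\subsection{Compound sums and dependent jumps}

Let $\Theta,U_1,U_2,\ldots$ be independent real random variables, and let $X_i=\phi_i(\Theta,U_i)$. Assume that each $\phi_i$ is measurable and nondecreasing in its first argument. Assume also that, for each $\theta$, only finitely many of the functions $\phi_i(\theta,\cdot)$ are nonzero. The choice $\phi_i(\theta,u)=u^+\II\{i\le\theta\}$ gives any compound sum of nonnegative jumps. One-factor Gaussian copulas with nonnegative loadings and arbitrary marginals are also of this form.

\begin{corollary}
If $\ell=\Pm(\sum_iX_i>\gamma)>0$, then there is a mixture $g$ of at most $CL^7$ product densities for $(\Theta,U_1,U_2,\ldots)$ with $M(g)\le CL^8$.
\end{corollary}

\begin{proof}
The events $A_\theta=\{\mathbf u:\sum_i\phi_i(\theta,u_i)>\gamma\}$ increase with $\theta$. Let $\ell(\theta)$ be their probabilities. Among the intervals $I_j=\{\theta:e^{-j}<\ell(\theta)\le e^{1-j}\}$, $1\le j\le\lceil2L\rceil$, keep those with $w_j=\Pm(\Theta\in I_j)>0$. By monotone convergence we can choose $\theta_j\in I_j$ such that $\Pm(A_\theta\setminus A_{\theta_j})\le\ell^2$ for all $\theta\in I_j$. The part of the rare event outside $\bigcup_jI_j\times A_{\theta_j}$ then has probability at most $\ell^2$.

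Apply Theorem~\ref{thm:main} to the jumps $\phi_i(\theta_j,U_i)$, and regard the resulting mixture $g_j$ as a function of $\mathbf u$. Let $g$ be $\frac12$ plus half the average of the densities $\II\{\theta\in I_j\}\,g_j(\mathbf u)/w_j$. Then
\[
\ell^2M(g)\le2\ell^2+CL^8\sum_jw_j^2\,\ell(\theta_j)^2 .
\]
The result follows because $\sum_jw_j\,\ell(\theta_j)\le e\ell$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

For the tail of a sum of independent jumps, logarithmic efficiency never requires a state-dependent sampler. A mixture of polylogarithmically many product densities suffices, whatever the tails and the number of jumps. One product density does not suffice, even for Weibull jumps. The semiparametric CE method finds a suitable mixture once its pilot sample is stratified by random partial sums.

Several questions remain. Examples~\ref{ex:many} and \ref{ex:bre} show that neither exponent in Theorem~\ref{thm:main} can be below $1/2$, but we do not know the best values. The parameters in Theorem~\ref{thm:pilot} are worst-case choices and are not meant as practical recommendations. That theorem bounds the mean absolute error of the fitted estimator, not its variance. It also takes the pilot sample as given: we have not bounded the mixing time of the Gibbs sampler used in \cite{BRR} to produce it.

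\section{Appendix}

\subsection{Proofs. Section~\ref{sec:examples}}

Throughout the Appendix, $D(q)=\Em\,q\ln q$ denotes the relative entropy of a density $q$ with respect to the original law.

\begin{proof}[Proof of Proposition~\ref{prop:weibull}]
Let $\sigma^2$ be the variance of a jump. Put $b=d^{1/(2-\alpha)}$ and $v=b^\alpha=b^2/d$, so that $\sqrt d\ll b\ll d$. We use the following form of Nagaev's asymptotics, given in \cite[Theorem 3]{BKLP}. For every $\tau>0$,
\begin{equation}\label{e:nagaev}
\lim_{d\to\infty}\frac1v\ln\Pm(S\ge d\mu+\tau b)=-\min_{0\le w\le\tau}\psi_\tau(w),\qquad
\psi_\tau(w)=w^\alpha+\frac{(\tau-w)^2}{2\sigma^2}.
\end{equation}
For $w>0$ we have
\[
\psi_\tau(w)-\psi_\tau(0)=\frac w{\sigma^2}\Big(\sigma^2w^{\alpha-1}+\frac w2-\tau\Big).
\]
Let $w_*$ minimize $\sigma^2w^{\alpha-1}+w/2$. The minimum value is $\tau_*=w_*(2-\alpha)/(2-2\alpha)>w_*$. Thus both $0$ and $w_*$ minimize $\psi_{\tau_*}$.

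Take $\tau>w_*$. Let $H=\sum_{i<d}(\II\{X_i>\mu\}-\overline F(\mu))$ and $\beta=\Em(X_1-\mu)^+/\sigma^2$. For $w\in\{0,w_*\}$ define
\[
B_w=A\cap\big\{|H-\beta(\tau-w)b|\le\beta w_*b/4\big\}.
\]

To bound $\Pm(B_w)$ from below, consider the following product density $q$. Its first $d-1$ factors are $1+\theta(x-\mu)$, where $\theta=(\tau-w)b/(d\sigma^2)$; they are positive for large $d$. Its last factor conditions $X_d$ to exceed $wb+d^{1/4}b^{1/2}$. Under $q$, the variables $\sum_{i<d}X_i$ and $H$ have means $d\mu+(\tau-w)b+O(1)$ and $\beta(\tau-w)b+O(1)$, and variances $O(d)$. Chebyshev's inequality gives $\Pm_q(B_w)\to1$. Also,
\[
D(q)=(d-1)\big(\theta^2\sigma^2/2+O(\theta^3)\big)+\big(wb+d^{1/4}b^{1/2}\big)^\alpha=(\psi_\tau(w)+o(1))\,v .
\]
The entropy inequality $D(q)\ge\Pm_q(B_w)\ln(1/\Pm(B_w))-\ln2$ now yields
\begin{equation}\label{e:Bw}
\Pm(B_w)\ge\exp\big(-(\psi_\tau(w)+o(1))\,v\big).
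\end{equation}

Let $g$ be any product density. The mean of $H$ under $g$ is at distance at least $\beta w_*b/4$ from one of the two windows defining $B_0$ and $B_{w_*}$. For that window, Hoeffding's inequality gives $\Pm_g(B_w)\le\exp(-\beta^2w_*^2v/8)$. Combining \eqref{e:lower}, \eqref{e:nagaev} and \eqref{e:Bw},
\[
\liminf_{d\to\infty}\ \inf_g\frac{\ln M(g)}v\ge\frac{\beta^2w_*^2}8-2\Big(\max\{\psi_\tau(0),\psi_\tau(w_*)\}-\min_{0\le w\le\tau}\psi_\tau(w)\Big).
\]
The right side is continuous in $\tau$ and positive at $\tau_*$, so it is positive on an interval. Finally, \eqref{e:nagaev} and \eqref{e:Bw} show that $\ln(1/\ell)$ is of order $v$.
\end{proof}

\subsection{Proofs. Section~\ref{sec:analysis}}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
The function $u=(\bar r-(1-\eta)r)/\eta$ is a density bounded by $b/\eta$. Its marginals satisfy $\bar r_i=(1-\eta)r_i+\eta u_i$. The difference $D(u)-\sum_iD(u_i)$ is the CE distance from $u$ to the product of its marginals, so it is nonnegative. Therefore
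\[
\sum_{i\in J}D(u_i)\le D(u)\le\ln(b/\eta).
\]
By independence, it suffices to prove that $\ln z_i\le D(u_i)$, where $z_i=\int(r_i/\bar r_i)^{1/(4\eta)}\di F_i$.

All integrals below are with respect to $F_i$. Let $v=(r_i/\bar r_i)^{1/(4\eta)}/z_i$. This is a bounded density which vanishes where $\bar r_i=0$. Put $\rho=\int\sqrt{u_iv}\le1$. By Cauchy--Schwarz, $\rho^2\le\int u_iv/\bar r_i$. Hence
\[
\int v\ln\frac{r_i}{\bar r_i}\le\int v\Big(\frac{r_i}{\bar r_i}-1\Big)
=\frac\eta{1-\eta}\Big(1-\int\frac{u_iv}{\bar r_i}\Big)
\le2\eta(1-\rho^2)\le2\eta\int\big(\sqrt{u_i}-\sqrt v\big)^2 .
\]
Every density $q$ satisfies $\int(\sqrt q-1)^2\le-2\ln\int\sqrt q\le D(q)$. So the right side above is at most $4\eta(D(u_i)+D(v))$. By the definition of $v$,
\[
\ln z_i=\frac1{4\eta}\int v\ln\frac{r_i}{\bar r_i}-D(v)\le D(u_i).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
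If $\ell L^2\ge1$, the constant density suffices, so assume that $\ell L^2<1$. We replace the block marginals of $\pi$ by truncated hazard rate twists of the block sums.

\emph{Step 1: a pointwise version of Lemmas~\ref{lem:identity} and \ref{lem:two}.} For a set $U$ of $d/2$ indices, let $V_U(s)=\Pm(S_U\ge s)$ and $\rho_U=1/\max\{V_U,\ell\}$. The function $\rho_U$ is nondecreasing with values in $[1,1/\ell]$, and $\Em\rho_U(S_U)\le L$ by \eqref{e:unif}. If $\bx\in A$, independence gives $V_U(S_U(\bx))\,V_{U^c}(S_{U^c}(\bx))\le\ell$. Hence
\begin{equation}\label{e:rho}
\rho_U(S_U(\bx))\,\rho_{U^c}(S_{U^c}(\bx))\ge1/\ell .
\end{equation}
For $W\subset U$ let $R_{W,U}(s)=\Em\rho_U(s+S_{U\setminus W})$. Let $r^{W,U,s}=\rho_U(s+S_{U\setminus W})/R_{W,U}(s)$. This is a density for the coordinates in $U\setminus W$, and its $i$-th marginal at $y$ is $R_{W\cup\{i\},U}(s+y)/R_{W,U}(s)$.

Extend each split as follows. Order $J_a$ uniformly at random, and cover it by $\lceil d/(d-2k)\rceil$ consecutive runs of length $d/2-k$. The last run may overlap the previous one. Assign each $i\in J_a$ to the first run containing it, and let $U(i)$ be the union of that run and $W_a$. Define
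\[
\widetilde q_\omega(\bx)=\prod_{a=1}^2\ \prod_{i\in J_a}r_i^{W_a,\,U(i),\,S_{W_a}(\bx)}(x_i).
\]
Let $c_k$ be the average of $\ln R_{W,U}(S_W(\bx))$ over all pairs $W\subset U$ of sizes $k$ and $d/2$. Given $k$, and for $i$ uniform in $J_a$, both $(W_a,U(i))$ and $(W_a\cup\{i\},U(i))$ are uniform nested pairs of their sizes. The telescoping in Lemma~\ref{lem:identity}, together with \eqref{e:rho}, gives
\[
\mathsf E\ln\widetilde q_\omega(\bx)=2(c_{d/2}-c_0)\ge\ln\frac1{\ell L^2}>0\qquad\text{for every }\bx\in A .
\]

\emph{Step 2: few splits.} Again $\Em\sqrt{\widetilde q_\omega}\le1$. Exclude the set, of $\Pm$-probability at most $e^{-2\lambda}$, where \eqref{e:sqrt} fails for $\widetilde q_\omega$. For every other $\bx\in A$, the proof of Lemma~\ref{lem:few} shows that
\begin{equation}\label{e:good}
\widetilde q_\omega(\bx)\ge e^{-4}/(\ell L^2)
\end{equation}
with probability at least $1/(4\lambda)$. The run length is uniform on $\{1,\ldots,d/2\}$, so it is below $d/(16\lambda)$ with probability at most $1/(8\lambda)$. Draw $T=\lceil8\lambda^2\rceil$ splits and discard those with such short runs. Then \eqref{e:good} holds for some retained split, except with probability $e^{-\lambda}$. A retained split has at most $9\lambda$ runs in each half.

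\emph{Step 3: rounding.} Now let $\eta=1/(260\lambda^2)$. For each run, with its pair $(W,U)$, divide $\mathbb R$ into cells according to the value of $\lfloor\eta^{-1}\ln R_{W,U}(s)\rfloor$. There are at most $\lambda/\eta$ cells. For $s$ in a cell $I$, replace $r=r^{W,U,s}$ by the density $\bar r$ proportional to $\sup_{s'\in I}\rho_U(s'+S_{U\setminus W})$. By monotone convergence, its normalizing constant is $\sup_IR_{W,U}$. Therefore $(1-\eta)r\le\bar r\le e^\lambda$.

Condition on $\bX_{W_a}$, and apply Lemma~\ref{lem:stable} to the indices assigned to each run. These sets of indices are disjoint, so the conditional mean of $\prod_{i\in J_a}(r_i/\bar r_i)^{1/(4\eta)}$ is at most $(e^\lambda/\eta)^{9\lambda}\le e^{63\lambda^2}$. Since $1/(4\eta)=65\lambda^2$, rounding loses more than a factor $e$ on $J_a$ with $\Pm$-probability at most $e^{-2\lambda^2}$.

Each cell index is nondecreasing in $s$. So the list of cell indices for one half takes at most $9\lambda\cdot\lambda/\eta\le C\lambda^4$ values. The rounded products therefore form a family of at most $T(C\lambda^4)^2\le C\lambda^{10}$ product densities. Let $\mathcal Q$ be this family together with the constant density. Averaged over the splits, the $\Pm$-probability that $\bX\in A$ and $\max_{q\in\mathcal Q}q(\bX)<e^{-6}/(\ell L^2)$ is at most
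\[
e^{-2\lambda}+e^{-\lambda}+2Te^{-2\lambda^2}\le Ce^{-\lambda}.
\]
Some choice of the splits satisfies this bound.
\end{proof}

\end{document}
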